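# Exact and Near-Optimal Signal Design for Two-Member Team Formation

Claude

*Autonomous unpublished manuscript*

We consider the team formation problem of Hssaine and Banerjee. A principal publicly ranks $n$ agents who do not know their own binary abilities, and the agents pair up in order of posterior mean. Utilities are strictly concave, no agent may lose ex ante, and the agents fall into $K$ even-sized clusters with common priors. The known guarantee for several clusters is vanishing regret, provided that $K$ is constant and all clusters are large with priors separated from $1/2$. We show that for every fixed $K$, with no further condition on sizes or priors, an *exactly optimal* scheme can be computed in quasi-polynomial time. We also give polynomial-time schemes with regret $e^{-\Omega(n)}$ in two settings. In the first, all clusters have linear size and priors bounded away from $0$ and $1$. In the second, $K$ is unrestricted and a constant fraction of the agents have priors bounded away from $0$, $1/2$ and $1$.

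## 1 Introduction

Suppose a contest draws veterans, most of whom are strong, and newcomers, each of whom is strong with probability one half. The organizer has tested everyone and would like each weak entrant to have a strong partner. If strong newcomers happen to be scarce, she wants to borrow a few veterans. However, a veteran who learns that she is being borrowed infers that she is strong, and then prefers another veteran. Can the organizer move talent between the groups without revealing the direction in which it moves?

Hssaine and Banerjee [1] modeled such questions by Bayesian persuasion. Their scheme, *Cluster First Best*, never pairs agents from different groups. Their main theorem [1, Theorem 3 and Corollary 1] concerns a constant number of groups with growing sizes $n_k$ and priors $p_k$. It says that the scheme has $o(1)$ regret if

$$|p_k-1/2|\ge\sqrt{\ln n_k/n_k}\qquad\text{for every }k. \tag{1}$$

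Our contest violates (1), and there the scheme has regret of order $\sqrt n$. With many small groups its regret can be linear. Going beyond their theorem therefore requires teams that cross groups.

### 1.1 Overview of Model and Results

We work with the ranking program of [1] for self-agnostic agents, binary types, teams of two, even cluster sizes and strictly concave utilities. A scheme is feasible if it is persuasive and ex ante Pareto improving. Its cost is the expected number of teams with two weak members, and $OPT$ is the least feasible cost. We prove the following.

1. **Large clusters, with no separation from $1/2$** (Theorem 1). Let all priors lie in $[\epsilon,1-\epsilon]$, and let $n_{\min}$ be the smallest cluster size. A polynomial-time scheme has regret $O(n)\,e^{-\Omega(\epsilon^4n_{\min}^2/n)}$. Up to this error, $OPT$ has a closed form.
2. **Any number of clusters** (Theorem 2). Put $t_k=\min(p_k,1-p_k)$ and $\Gamma=\sum_k n_kt_k^2(1-2t_k)$. A polynomial-time scheme has regret $O(n)\,e^{-\Omega(\Gamma^2/n)}$, even if every cluster has only two members.
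3. **The exact optimum** (Theorem 3). For every fixed $K$ and all sizes and priors, a scheme with zero regret can be computed in quasi-polynomial time. The linear program in [1] has $2^n n!$ variables.

For fixed $\epsilon$, the first two bounds vanish once $n_{\min}$, respectively $\Gamma$, exceeds a large multiple of $\sqrt{n\log n}$. Proposition 2 shows that the closed form can fail when these parameters have order $\sqrt n$.

### 1.2 Related work

The closest work is [1], which builds on Kamenica and Gentzkow [2]. We take from it the model and the idea of hiding which member of a mixed team is strong. We know of no later improvement of its main theorem.

Shaki, Gan and Kraus [3] note that it is unknown when optimal policies for the model of [1] can be computed efficiently. They give polynomial-time algorithms for related problems with few classes of agents [3, 4]. In those results the states are listed explicitly, and members of a class are interchangeable in every state. Here there are $2^n$ states, and members of a cluster are alike only ex ante.

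Several of our tools are standard. Symmetrization was used for i.i.d. persuasion by Dughmi and Xu [5]. Splitting a prior into posteriors is the basic device of [2]. Our rounding step is Madow's systematic sampling [6]. For the use of majorization in information design, see Kleiner, Moldovanu and Strack [7].

## 2 Preliminaries

### 2.1 Basic Setup

Cluster $k\in[K]$ has an even number $n_k$ of agents, with types $\theta_i\sim Ber(p_k)$. Types are independent and the $p_k\in[0,1]$ are distinct. The principal sees all types, and the agents see none. Let $h_k$ count the type 1 agents in cluster $k$, and put

$$S_k=h_k-n_k/2,\qquad S=\sum_kS_k .$$

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

Both members of a team with types $x,y$ receive $u(x,y)$, where $u$ is symmetric and increasing. Strict concavity means that $\kappa=2u(1,0)-u(0,0)-u(1,1)>0$. We have

$$u(x,y)=u(0,0)+\tfrac12\big(u(1,1)-u(0,0)\big)(x+y)+\tfrac\kappa2\mathbf 1\{x\ne y\}. \tag{2}$$

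A team is *mixed* if $x\neq y$. Let $m_{00}$ and $m_{11}$ count the other two sorts of team, so that $m_{11}-m_{00}=S$. By (2), expected welfare is a constant minus $2\kappa\,\mathbb E[m_{00}]$. We call $\mathbb E[m_{00}]$ the *cost*.

### 2.2 Solution Concept

A scheme maps $\theta$ to a random public ordering $\sigma$, and agents $\sigma_{2j-1},\sigma_{2j}$ form a team.

**Definition 1.** A scheme is *persuasive* if $\mathbb E[\theta_{\sigma_s}\mid\sigma]$ is nonincreasing in $s$ for every ordering that is sent. It is *Pareto improving* if each agent's ex ante utility is at least her baseline, which is her expected utility with a fixed partner from her own cluster. It is *feasible* if both conditions hold. Its *regret* is its cost minus $OPT$.

Two points about this definition should be explicit. First, we read participation ex ante, as the proofs in [1] do. Second, [1] motivates pairing by posterior mean through stability. When a posterior correlates types, the expected utility from a partner also depends on a covariance, so the two notions can differ. We study the ranking program, on which the proof of [1, Theorem 3] is based, and make no claim about the covariance-sensitive variant.

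Running times assume rational data and exact sampling from rational distributions.

### 2.3 Plans and balanced schemes

It is convenient to assign types to positions before assigning agents to them. A *word* is a sequence $w\in[K]^n$ with $n_k$ entries equal to $k$. It reserves *seat* $s$ for cluster $w_s$. A *plan* is a random pair $(w,\xi)$ with $\xi\in\{0,1\}^n$, such that the count vector $\big(\sum_{s:w_s=k}\xi_s\big)_k$ has the law of $h=(h_k)_k$.

Seats $2j-1$ and $2j$ form a team. A plan is *feasible* if $\mathbb E[\xi_s\mid w]$ is nonincreasing in $s$, and the seats of each cluster receive on average at least that cluster's baseline utility.

**Lemma 1.** *For any prior invariant under permutations within clusters, every plan can be implemented so that seat $s$ receives an agent of type $\xi_s$ and, given $w$, the assignment of agents to their clusters' seats is uniform and independent of $\xi$. In particular, $OPT$ is the least cost of a feasible plan.*

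Call a scheme *balanced* if it announces a pairing, possibly with other information, and teammates always have equal posterior means.

**Lemma 2.** *Listing the teams of a balanced scheme by decreasing posterior mean gives a persuasive scheme. It is Pareto improving if each agent is in a mixed team with at least her baseline probability.*

Both lemmas are proved in Appendix D.

We use Hoeffding's inequality in its maximal form [8]. For $N$ independent variables in $[0,1]$, the probability that some partial sum exceeds its mean by at least $r$ is at most $e^{-2r^2/N}$, and likewise below the mean. Integrating the tail bound shows that if $X$ is such a sum plus a constant, then

$$0\le \mathbb E[X^-]-(\mathbb EX)^-\le\sqrt N\,e^{-2(\mathbb EX)^2/N}. \tag{3}$$

## 3 Explicit Schemes

### 3.1 Warm-up: A lower bound

Define

$$B=\sum_kn_k(1/2-p_k)^+,\qquad V=\max\{\mathbb E[S^-],\,B\}.$$

Cluster First Best forms as many mixed teams as possible inside each cluster. It is feasible [1] and costs $\sum_k\mathbb E[S_k^-]$.

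**Proposition 1.** *Every persuasive scheme costs at least $V$. Hence Cluster First Best has regret at most $\sum_k\sqrt{n_k}\,e^{-2n_k(p_k-1/2)^2}$.*

*Proof.* We always have $m_{00}\ge S^-$. Let $L$ be the set of agents with prior below $1/2$, and write $|L|=2j$. Apply $\mathbf 1\{x=y=0\}\ge1-x-y$ to the last $j$ teams. Their members have the $2j$ smallest posterior means, so

$$\mathbb E[m_{00}\mid\sigma]\ge j-\sum_{i\in L}\mathbb E[\theta_i\mid\sigma].$$

The right side has expectation $B$. For the second claim, apply (3) to each $S_k$ and use $B=\sum_k(\mathbb ES_k)^-$. ∎

Under (1), this regret bound is at most $\sum_kn_k^{-3/2}$, which recovers the main theorem of [1]. We now remove its hypotheses.

### 3.2 Large clusters

**Theorem 1.** *Let $0<\epsilon\le1/2$, suppose all $p_k\in[\epsilon,1-\epsilon]$, and put $r=\lfloor\epsilon^2n_{\min}/16\rfloor$. There is a feasible polynomial-time scheme, not depending on $u$, with*

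$$V\le OPT\le\mathbb E[m_{00}]\le V+2n\,e^{-2r^2/n}.$$

*Proof outline.* We join consecutive clusters by a *bridge* of $8r$ teams, all of them mixed. The principal moves strong agents across a bridge by choosing which side supplies the strong member of each team. Lemma 1 hides this choice. If the net flow has mean zero, every bridge member has posterior mean $1/2$, and the scheme is balanced. Appendix A constructs mean-zero flows that attain the bound. ∎

### 3.3 Arbitrarily many clusters

Recall that $\Gamma=\sum_kn_kt_k^2(1-2t_k)$, where $t_k=\min(p_k,1-p_k)$.

**Theorem 2.** *For any number of clusters and any priors, there is a feasible polynomial-time scheme, not depending on $u$, with*

$$B\le OPT\le\mathbb E[m_{00}]\le B+4n\exp\big(-2\lfloor\Gamma/512\rfloor^2/n\big).$$

*Proof outline.* A preliminary signal creates two artificial clusters, with posteriors $1/4$ and $1/2$, and leaves everyone else with her baseline partner. This step loses nothing against $B$. We then apply Theorem 1 to the artificial clusters. Appendix B gives the details. ∎

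If a constant fraction of the agents have priors bounded away from $0$, $1/2$ and $1$, then $\Gamma=\Omega(n)$ and the regret is $e^{-\Omega(n)}$.

**Example 1.** With two equal clusters and priors $3/4$ and $1/2$, Cluster First Best costs $\Theta(\sqrt n)$. With $n/2$ clusters of size two and priors in $[0.6,0.9]$, it costs at least $n/200$. In both cases $B=0$ and $\Gamma=\Omega(n)$, so the scheme of Theorem 2 costs $e^{-\Omega(n)}$.

The formula $V$ does not describe every instance. The following is proved in Appendix D.

**Proposition 2.** *There are instances with $K=2$ and priors $0.9$ and $0.5$ in which $n_{\min}$ and $\Gamma$ are $\Theta(\sqrt n)$, but $OPT\ge V+\Omega(\sqrt n)$.*

## 4 The Exact Optimum

Our main result covers all instances with a fixed number of clusters, including those of Proposition 2.

The *kind* of team $j$ is the ordered pair $(w_{2j-1},w_{2j})$. A *run* is a maximal block of consecutive teams of one kind.

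**Theorem 3.** *Fix $K$. For all even cluster sizes, all priors in $[0,1]$ and every strictly concave $u$, some optimal feasible plan uses only words with $O_K((\log n)^{K^2-1})$ runs. An optimal scheme can be computed and sampled in time $\exp\big(O_K((\log n)^{K^2})\big)$ times a polynomial in the input length.*

Symmetry alone is not enough here, since exponentially many words remain. We simplify a word in two steps.

For vectors of equal length, write $v'\prec v$ if they have equal sums and

$$\sum_i(v_i'-y)^+\le\sum_i(v_i-y)^+\qquad\text{for all }y\in\mathbb R. \tag{4}$$

This holds exactly when $v'$ is a convex combination of permutations of $v$ [9]. The first step shows that the two sides of a set of teams can be averaged *separately* at no cost.

**Lemma 3.** *Consider $c$ teams whose binary types have any joint law. Suppose their first seats have means $a_1\ge\dots\ge a_c$ and their second seats have means $b_1\ge\dots\ge b_c$. Let $a'\prec a$ and $b'\prec b$. There is a randomized, type-dependent rule that permutes the types among first seats and among second seats, produces means $a'$ and $b'$, and never reduces the number of mixed teams.*

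The second step is geometric. A *chain* is a sequence of teams, each with a kind and an interval $[b_j,a_j]$, such that $a_1\ge b_1\ge a_2\ge b_2\ge\cdots$. A *contraction* of a chain is another chain with the same number of teams of each kind, such that $a'\prec a$ and $b'\prec b$ within each kind.

**Lemma 4.** *Every chain with at most $n$ teams and at most $T$ kinds has a contraction with $O_T((\log n)^{T-1})$ runs.*

*Proof outline for Theorem 3.* The posterior means under any word of a feasible plan form a chain. Lemma 4 replaces it by a chain with few runs, and Lemma 3 realizes the new means without harming any cluster. A linear program then optimizes over the remaining words. Appendix C proves both lemmas and the theorem. ∎

## 5 Discussion

The two terms of $V$ reflect different obstacles. The term $\mathbb E[S^-]$ is the expected shortage of strong agents in the whole population. The term $B$ is the part of the weak clusters' shortage that the agents can predict. Under the hypotheses of Theorem 1, and for large clusters, the principal pays essentially only the larger of the two.

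We do not know whether the exact optimum can be found in polynomial time for fixed $K$. We have also not treated larger teams, for which Lemma 3 would need a replacement.

## A Proof of Theorem 1

The lower bound is Proposition 1. Let $G$ be the event that

$$\Big|\sum_{l\le k}(S_l-\mathbb ES_l)\Big|\le r\qquad\text{for all }k.$$

Hoeffding's inequality gives $\mathbb P(G^c)\le2e^{-2r^2/n}$. If $r=0$ or $\mathbb P(G)=0$, the claimed bound is trivial and we use Cluster First Best.

Otherwise the principal announces whether $G$ occurs. Both conditional laws are invariant within clusters, so Lemma 1 applies to each. On $G^c$ she forms as many mixed teams as possible inside each cluster, orienting each team by a fair coin. We now describe the plan on $G$, writing $\mathbb E_G$ for conditional expectation.

**Targets.** Put

$$\mu_k=\mathbb E_GS_k,\qquad V_G=\max\Big\{\mathbb E_G[S^-],\sum_k\mu_k^-\Big\},$$

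and define the nonnegative numbers $g=V_G-\mathbb E_G[S^-]$ and $v=V_G-\sum_k\mu_k^-$. For either sign,

$$\mathbb E_G[S^\pm+g]=\sum_k(\mu_k^\pm+v/K).$$

Hence there are probability vectors $\alpha,\beta$ with

$$\alpha_k\mathbb E_G[S^++g]=\mu_k^++v/K,\qquad\beta_k\mathbb E_G[S^-+g]=\mu_k^-+v/K.$$

Define $y_k=\alpha_k(S^++g)-\beta_k(S^-+g)$. Then

$$\sum_ky_k=S,\qquad\mathbb E_Gy_k=\mu_k,\qquad\sum_k\mathbb E_G[y_k^-]\le\mathbb E_G[S^-+g]=V_G. \tag{5}$$

**Flows.** Let $f_k=\sum_{l\le k}(S_l-y_l)$, so that $f_0=f_K=0$ and $\mathbb E_Gf_k=0$. On $G$, each of $\sum_{l\le k}S_l$ and $S$ ranges in an interval of length $2r$. Also, $\sum_{l\le k}y_l$ is a 1-Lipschitz function of $S$. Thus $f_k$ ranges in an interval of length $4r$. Since its mean is zero, $|f_k|\le4r$.

Draw one uniform $U\in[0,1)$ and set

$$F_k=\lfloor f_k+U\rfloor,\qquad Y_k=S_k-F_k+F_{k-1}.$$

Then $|F_k|\le4r$, $F_0=F_K=0$ and $\mathbb E[F_k\mid h]=f_k$. All the errors $F_k-f_k$ lie in $(U-1,U]$, so the integer $Y_k$ is $\lfloor y_k\rfloor$ or $\lceil y_k\rceil$. Its mean given $h$ is $y_k$. Since $x^-$ is affine between consecutive integers,

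$$\mathbb E[Y_k^-\mid h]=y_k^-. \tag{6}$$

**Teams.** For each $k<K$, reserve $8r$ teams with one seat in cluster $k$ and one in cluster $k+1$. Make all of them mixed. In a uniformly chosen $4r+F_k$ of them, cluster $k$ supplies the type 1 member.

These bridges use at most $16r$ agents of each type from any cluster. Enough agents are available. Indeed $r\le\epsilon n_k/32$, so on $G$

$$x_k:=\min(h_k,n_k-h_k)\ge\epsilon n_k-2r\ge30r.$$

Among the remaining agents of cluster $k$, ones minus zeros equals $2Y_k$. Pair the remaining seats within the cluster, fill them so as to make as many mixed teams as possible, and orient each team by a fair coin. This leaves $|Y_k|$ unmixed teams, of which $Y_k^-$ are 0-0 teams.

**Feasibility.** The seats and their pairing are fixed on $G$. Every bridge seat has mean $1/2$, since $\mathbb E_GF_k=0$. The two seats of any other team have equal means, on $G$ and on $G^c$. By Lemma 1 the scheme is balanced.

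Given $h$, the baseline places on average

$$\frac{2x_k(n_k-x_k)}{n_k-1}=2x_k-\frac{2x_k(x_k-1)}{n_k-1}$$

agents of cluster $k$ in mixed teams. On $G^c$ we place $2x_k$. On $G$ we place $n_k-2|Y_k|\ge2x_k-16r$. There $x_k-1\ge\epsilon n_k-3r\ge\frac{29}{32}\epsilon n_k$, so

$$\frac{2x_k(x_k-1)}{n_k-1}\ge\epsilon^2n_k\ge16r.$$

In both cases we meet the baseline. Members of a cluster are treated symmetrically, so Lemma 2 gives feasibility.

**Cost.** By (5) and (6), the cost is at most $\mathbb P(G)V_G+\frac n2\mathbb P(G^c)$. We have $\mathbb P(G)\mathbb E_G[S^-]\le\mathbb E[S^-]$. Since $|S_k|\le n_k/2$, we also have

$$\mathbb P(G)\mu_k^-\le(\mathbb ES_k)^-+\tfrac{n_k}2\mathbb P(G^c).$$

The cost is therefore at most $V+n\mathbb P(G^c)$, as claimed.

Finally, $\mu_k$ and $\mathbb E_G[S^-]$ can be computed in polynomial time by dynamic programming over the pairs $(k,\sum_{l\le k}h_l)$. ∎

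## B Proof of Theorem 2

Exchanging the names of the two types preserves balance and mixed teams. It also preserves the excess of the cost over $B$, since

$$\mathbb E[m_{00}]-\sum_k(\mathbb ES_k)^-=\mathbb E[m_{11}]-\sum_k(\mathbb ES_k)^+.$$

We may therefore assume that clusters with $p_k<1/2$ contribute at least half of $\Gamma$.

**Splitting.** Fix a baseline pairing within clusters. Let $\lambda_p$ be the law of two independent $Ber(p)$ variables. For a pair with prior $p$, put $t=\min(p,1-p)$ and

$$x=2t^2(1-2t)\mathbf 1\{p<1/2\},\qquad x'=4t^2-x/4\ge x.$$

Define $\nu$ by $\lambda_p=x\lambda_{1/4}+x'\lambda_{1/2}+\nu$. Direct calculation gives

$$\nu(11)=(2p-1)^+,\quad\nu(10)=\nu(01)=t(1-2t)-x/8,\quad\nu(00)=(1-2p)^+-x/2.$$

All these numbers are nonnegative.

Independently for each pair, the principal draws one of the three components from its conditional law given the pair's types. She announces these labels. Given the labels, different pairs remain independent, and each pair has the normalized law of its component.

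Pairs labeled $\nu$ stay together. The other agents form two clusters of independent types, with priors $1/4$ and $1/2$ and even sizes $N_1$ and $N_2$. Apply Theorem 1 to the nonempty ones, with $\epsilon=1/4$.

**Feasibility.** The scheme is balanced, since $\nu$ is symmetric. Given the labels, every agent is in a mixed team with at least the probability she would have with her baseline partner. Lemma 2 applies.

**Cost.** Summing $\nu(00)$ over pairs shows that the pairs labeled $\nu$ contribute exactly $B-\mathbb E[N_1]/4$.

Each $N_i/2$ is a sum of independent Bernoulli variables with mean at least $\Gamma/2$. By the Chernoff bound, such a sum with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Thus $N_1,N_2\ge\Gamma/2$, except with probability at most $2e^{-\Gamma/16}$.

Fix labels for which both inequalities hold. In the two-cluster instance, the analogue $S'$ of $S$ has mean $-N_1/4$, and the analogue of $B$ is $N_1/4$. By (3), the analogue of $V$ is at most $N_1/4+\sqrt n\,e^{-\Gamma^2/(32n)}$. The parameter $r$ is at least $\lfloor\Gamma/512\rfloor$.

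For all other labels, that instance costs at most $n/2$. The total cost is therefore at most

$$B+ne^{-\Gamma/16}+\sqrt n\,e^{-\Gamma^2/(32n)}+2ne^{-2\lfloor\Gamma/512\rfloor^2/n}.$$

Since $\Gamma\le n$, this implies the stated bound. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 3

First take two teams, with first-seat types $X_1,X_2$ and second-seat types $X_1',X_2'$. Put $D=(X_1-X_2,\,X_1'-X_2')$, and suppose $\mathbb ED=(x,y)$ with $x,y\ge0$. We show how to exchange the first-seat means while keeping the second-seat means. This amounts to changing $\mathbb ED$ to $(-x,y)$.

Swapping the first seats negates $D_1$, and swapping the second seats negates $D_2$. The number of mixed teams equals $-D_1D_2$ plus a quantity that these swaps preserve. So when $D_1D_2=-1$ we may choose either of $\pm(1,-1)$. In every other case we may choose the signs of the nonzero coordinates freely.

Let

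$$\gamma=\mathbb P(D_1D_2=-1),\quad\alpha=\mathbb P(D_1\ne0)-\gamma,\quad\beta=\mathbb P(D_2\ne0)-\gamma.$$

With randomization, the attainable means form the set

$$[-\alpha,\alpha]\times[-\beta,\beta]+\{(s,-s):|s|\le\gamma\}.$$

A point $(x,y)$ lies in this set exactly when the intervals $[-\gamma,\gamma]$, $[x-\alpha,x+\alpha]$ and $[-y-\beta,-y+\beta]$ have a common point. This happens exactly when they meet pairwise, that is, when

$$|x|\le\alpha+\gamma,\qquad|y|\le\beta+\gamma,\qquad|x+y|\le\alpha+\beta.$$

The original mean satisfies these inequalities. So does $(-x,y)$, because $|y-x|\le x+y$.

Now take $c$ teams. Any permutation of $a$ can be reached by adjacent transpositions, each exchanging two entries that are still in their original order. The vector $b$ stays sorted throughout, so the two-team argument performs each transposition. By then permuting whole teams, we obtain any permutation of $a$ together with any permutation of $b$. Randomizing over these rules gives all $a'\prec a$ and $b'\prec b$. ∎

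### C.2 Proof of Lemma 4

The main step simplifies one stretch of the chain.

**Claim.** *Suppose a stretch contains exactly $t\ge2$ kinds, and put $R=t+1$. Suppose that, from top to bottom, it consists of blocks*

$$P^+,\ Q^+,\ I^+,\ C,\ I^-,\ Q^-,\ P^-$$

*such that each of the $t$ kinds*

- *occurs in both $P^+$ and $P^-$;*
- *occurs at least $R$ times in each of $Q^+,I^+,I^-,Q^-$;*
- *has at least half of its occurrences in the stretch inside $C$.*

*Then some contraction replaces $I^+CI^-$ by a block with at most $R^2-1$ runs, and keeps the sequence of kinds elsewhere.*

*Proof.* Let $[x^-,x^+]$ be the smallest interval containing all intervals of $C$. Let $[x^--2\delta^-,\,x^++2\delta^+]$ be the corresponding interval for $I^+CI^-$. The new block will lie in

$$Z=[x^--\delta^-,\ x^++\delta^+].$$

*Step 1: move the outer blocks inward.* For each kind $\tau$, choose one team of that kind in $P^+$. Decrease its lower endpoint, and both endpoints of all later teams in $P^+$, by half the total length of the kind-$\tau$ intervals in $I^+$. These amounts sum to at most $\delta^+$. Decrease every endpoint in $Q^+$ by exactly $\delta^+$.

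The order is preserved. Every endpoint in $P^+Q^+$ falls by at most $\delta^+$ and remains at least $\max Z$. Perform the mirror operation on $Q^-P^-$, using $I^-$ and $\delta^-$.

*Step 2: rebuild the middle.* Let $M_\tau$ count the teams of kind $\tau$ in $I^+CI^-$. Let $d_\tau$ be their total length in $C$ plus half their total length in $I^+$ and $I^-$. Since $\sum_\tau d_\tau$ is at most the length of $Z$, we can lay intervals $J_\tau$ of lengths $d_\tau$ end to end inside $Z$.

Take a point $z_\tau\in Z$ for each kind, to be chosen in Step 3. The new teams of kind $\tau$ are built as follows. Start with $J_\tau$ and process all $t$ points $z_{\tau'}$ in turn. If a point is interior to a current piece of $J_\tau$, cut that piece there. Otherwise add the degenerate interval at that point. This gives $R$ *special* teams. Then add $M_\tau-R$ *bulk* teams, each with interval $[z_\tau,z_\tau]$.

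No endpoint of a new interval is interior to another, so the new teams can be listed as a chain. If the bulk teams of each kind are listed together, there are at most $t(R+1)=R^2-1$ runs. Steps 1 and 2 together preserve the number of teams and the total length of each kind.

*Step 3: restore the sums.* Let $\Psi_\tau(z)$ be the new sum of upper endpoints of kind $\tau$ minus the old sum. Processing a point adds it once to the upper endpoints and once to the lower endpoints, whether or not a cut occurs. Hence $\Psi_\tau$ is affine in $z$.

Suppose $z_\tau=\max Z$, and consider the teams of kind $\tau$.

- Those in $Q^-P^-$ gain at least $R\delta^-$ in total.
- Compare the $R$ special teams with $R$ old teams of $I^-$. The total loss is at most $R\delta^-$.
- Compare the other old middle teams with the bulk teams. Each team of $C$ gains at least $\delta^+$, no team of $I^-$ loses, and each team of $I^+$ loses at most $\delta^+$.
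- Each team in $P^+Q^+$ loses at most $\delta^+$.

At least half of the teams lie in $C$, so $\Psi_\tau(z)\ge0$. These estimates hold for either endpoint. Their mirror image therefore gives $\Psi_\tau(z)\le0$ when $z_\tau=\min Z$.

The Poincaré–Miranda theorem [10] says that a continuous map from a box in $\mathbb R^t$ to $\mathbb R^t$ has a zero if each coordinate is nonpositive on the corresponding lower face and nonnegative on the corresponding upper face. Choose $z\in Z^t$ with $\Psi(z)=0$. (If $Z$ is a single point, the two inequalities give this directly.) Total lengths are preserved, so the sums of lower endpoints are now preserved too.

*Step 4: check majorization.* Fix a kind $\tau$ and either its upper or its lower endpoints. We verify (4), first for $y\ge z_\tau$. The bulk teams and the new teams of $Q^-P^-$ contribute nothing. Contributions from $P^+Q^+$ have not increased. If $y\ge\max Z$, the special teams also contribute nothing, and (4) follows.

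If $z_\tau\le y<\max Z$, the special teams contribute at most

$$R(x^+-y)^++R\delta^+.$$

The deleted teams of $I^+$ contributed at least the first term. The contribution of $Q^+$ has fallen by at least the second term, since its endpoints fell by $\delta^+$ and remain above $y$. So (4) holds.

For $y\le z_\tau$, the mirror argument shows that the sum of $(y-v_i)^+$ over the endpoints $v_i$ has not increased. Their number and sum are unchanged, so this is equivalent to (4). The claim follows. ∎

A contraction of a contraction is a contraction. Among all contractions of the given chain, take one with the fewest runs. Let $L_t$ be the largest number of runs in any of its stretches with at most $t$ kinds. Then $L_1=1$.

Take a stretch with exactly $t\ge2$ kinds. Cut it greedily from the top into *rounds*, each a shortest block containing all $t$ kinds, and a remainder that misses some kind. A round without its last team also misses a kind. Each of these pieces therefore has at most $L_{t-1}+1$ runs.

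Put $R=t+1$ and $\Lambda=\lceil t\log_2n\rceil$. Suppose there are at least $R^2+2(2R+1)\Lambda$ rounds. Choose nested blocks $C_0\subset\dots\subset C_\Lambda$, where $C_0$ has $R^2$ rounds and each subsequent block adds $2R+1$ rounds on both sides.

The product of the $t$ kind counts in $C_i$ lies between $1$ and $n^t$. So at some step from $C_i$ to $C_{i+1}$ it at most doubles, and then each count at most doubles. The claim applies to the stretch $C_{i+1}$ with $C=C_i$. On each side we use $R$ rounds for $I^\pm$, $R$ rounds for $Q^\pm$ and one round for $P^\pm$.

The old middle contains more than $R^2$ changes of kind, since every round contains one. The new middle has at most $R^2$ changes, including those at its two boundaries. This contradicts minimality.

There are thus $O(t^2\log n)$ rounds, and $L_t\le O(t^2\log n)\,(L_{t-1}+1)$. Induction on $t$ proves the lemma. ∎

### C.3 Completing the proof

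**Structure.** The ranking program is a finite linear program, and it is feasible because the principal can reveal nothing. By Lemma 1, an optimal feasible plan exists.

Condition on one of its words $w$. The numbers $a_j=\mathbb E[\xi_{2j-1}\mid w]$ and $b_j=\mathbb E[\xi_{2j}\mid w]$ form a chain with at most $K^2$ kinds. Lemma 4 gives a contraction with at most $L=O_K((\log n)^{K^2-1})$ runs.

Within each kind, both original vectors of means are sorted. Apply Lemma 3 to each kind, and list the teams in the order of the contraction. The new seat means are nonincreasing.

In every realization, this preserves each cluster's number of ones. For each kind, it also preserves the number of ones and does not reduce the number of mixed teams. So the cost does not increase. By (2), the total utility of each kind does not decrease. A cluster's total utility is a nonnegative combination of these totals, so participation is preserved.

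Do this for every word. If several words produce the same new word, their vectors of means are averaged and remain nonincreasing. We obtain an optimal feasible plan whose words have at most $L$ runs.

**Computation.** There are at most $(K^2n)^L=\exp\big(O_K((\log n)^{K^2})\big)$ such words, and they can be enumerated by their runs.

For each word $w$, build a layered graph. A node $(j,c)$ records the vector $c$ of numbers of ones, by cluster, in the first $j$ teams. For $j<n/2$, it has four outgoing arcs, one for each pair of types in team $j+1$. The graph has $n^{O(K)}$ arcs, and its paths from $(0,\mathbf 0)$ to the last layer are the profiles $\xi$.

A nonnegative measure on profiles gives a flow from $(0,\mathbf 0)$ to the last layer. Conversely, every such flow decomposes into paths. The quantities $\mathbb E[\xi_s\mathbf 1\{\text{the word is }w\}]$, the cost and the cluster utilities are all linear in the arc flows.

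Minimize the cost over these flows, subject to three conditions:

1. For each count vector $c$, the total flow into $(n/2,c)$, summed over words, is $\mathbb P(h=c)$.
2. For each word, the quantities $\mathbb E[\xi_s\mathbf 1\{\text{the word is }w\}]$ are nonincreasing in $s$.
3. Each cluster receives at least its total baseline utility.

This linear program has value $OPT$ and can be solved in the stated time.

To send a signal after observing $h$, choose a word in proportion to its flow into $(n/2,h)$. Walk backward through its graph, choosing incoming arcs in proportion to their flows. This samples $\xi$. Then seat the agents as in Lemma 1. ∎

## D Auxiliary Proofs

**Proof of Lemma 1.** After observing $\theta$, draw $(w,\xi)$ from the plan conditional on its count vector being $h$. Assign agents to seats uniformly, subject to seat $s$ receiving an agent of cluster $w_s$ and type $\xi_s$.

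Given $(w,\xi)$, the profile $\theta$ is uniform among those with counts $h$. A fixed assignment that respects clusters is compatible with exactly one such profile. Its conditional probability is therefore

$$\prod_k\binom{n_k}{h_k}^{-1}\frac1{h_k!\,(n_k-h_k)!}=\prod_k\frac1{n_k!}.$$

This proves uniformity and independence. Seat $s$ then has posterior mean $\mathbb E[\xi_s\mid w]$, and each agent receives the average utility of her cluster's seats. So a feasible plan gives a feasible scheme of equal cost.

Conversely, given a feasible scheme, let $w_s$ and $\xi_s$ be the cluster and type of $\sigma_s$. Average the persuasiveness constraints over orderings with the same word, and average the participation constraints within clusters. This gives a feasible plan of equal cost. ∎

**Proof of Lemma 2.** The ordering is sorted given the whole announcement. By averaging, it is sorted given the ordering alone.

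Balance implies that an agent's teammate has the same ex ante expected type as she does. This is also true at the baseline. By (2), her gain is $\kappa/2$ times the increase in her probability of being in a mixed team. ∎

**Proof of Proposition 2.** Put $j=\lfloor\sqrt n/10\rfloor$, $n_1=2j$, $p_1=0.9$ and $p_2=0.5$. Then $n_{\min}$ and $\Gamma$ are $\Theta(\sqrt n)$. Also $B=0$, so $V=\mathbb E[S^-]$.

Take any persuasive scheme, and apply $\mathbf 1\{x=y=1\}\ge x+y-1$ to its first $j$ teams. Their members have the $2j$ largest posterior means. Comparing them with cluster 1 shows that on average at least $0.8j$ of these teams are 1-1 teams.

Their number is always at most $j$. When $S\le0$, it is also at most $m_{11}=m_{00}-S^-$. Since $m_{00}-S^-\ge0$ always,

$$0.8j\le j\,\mathbb P(S>0)+\mathbb E[m_{00}]-V.$$

Finally, $\mathbb P(S>0)\le\mathbb P(S_2>-j)$. By the central limit theorem, the right side tends to $\Phi(0.2)<0.6$, where $\Phi$ is the standard normal distribution function. Hence $OPT\ge V+j/5$ for all large $n$. ∎
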